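# A short proof of the extremality relations for BV-minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beck and Schmidt characterized the generalized minimizers of convex variational integrals with linear growth, together with the solutions of the dual problem, by pointwise extremality relations. We give a short, self-contained proof under their original hypotheses: the recession function exists as a joint limit, and the perimeter measure of the possibly unbounded domain is the Hausdorff measure on its boundary. The proof uses weak-∗ limits of mollifications of the dual field. It needs no strict approximation, Reshetnyak continuity, variational principle, or trace theory.

**MSC (2020):** 49N15, 49K20 (primary); 26B30, 26B20 (secondary)

**Contents.** 1 Introduction · 2 Statement of the results · 3 Preliminaries · 4 Extension by zero and a product rule · 5 The duality formula · 6 The pairing and the extremality relations

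## 1 Introduction

Let $n,N\ge1$, let $\Omega\subset\mathbb R^n$ be non-empty and open, and let $u_0\in W^{1,1}(\mathbb R^n,\mathbb R^N)$. We consider a Borel integrand $f\colon\Omega\times\mathbb R^{Nn}\to\mathbb R$ with

$$|f(x,z)|\le\Psi(x)+L|z|\qquad\text{on }\Omega\times\mathbb R^{Nn},\tag{Lin}$$

where $\Psi\colon\Omega\to[0,\infty)$ is integrable and $L\ge0$. The Dirichlet problem for $f$ is to

$$\text{minimize }F[w]:=\int_\Omega f(\,\cdot\,,\nabla w)\,dx\quad\text{in }W^{1,1}_{u_0}:=u_0|_\Omega+W^{1,1}_0(\Omega,\mathbb R^N).\tag{P}$$

Set $f^*(x,z^*):=\sup_z[z^*\cdot z-f(x,z)]$. Let $L^\infty_{\rm div}$ consist of the fields in $L^\infty(\Omega,\mathbb R^{Nn})$ whose rows have zero distributional divergence in $\Omega$. The dual problem is to

$$\text{maximize }R_{u_0}[\tau]:=\int_\Omega\big[\tau\cdot\nabla u_0-f^*(\,\cdot\,,\tau)\big]\,dx\quad\text{in }L^\infty_{\rm div}.\tag{P*}$$

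The following link between the two problems is classical [12, 17]. A brief proof is included in Section 5.

**Theorem 1.1** (duality formula). *Let $f$ satisfy (Lin), and let $f(x,\cdot)$ be convex for a.e. $x\in\Omega$. Then*

$$\inf_{W^{1,1}_{u_0}}F=\sup_{L^\infty_{\rm div}}R_{u_0}\in[-\infty,\infty),$$

*and the supremum is attained if it is finite.*

Since (P) often has no solution, one passes to generalized minimizers in BV. Beck & Schmidt [5, Theorem 2.1] characterized these minimizers and the dual solutions by pointwise relations; see also [19]. Their theorem extends earlier work of Anzellotti [3, 4], Kohn & Temam [14], and Bildhauer & Fuchs (see [6]).

Apart from Theorem 1.1, the proof in [5] has three main ingredients:

- a strict approximation theorem with prescribed boundary values on irregular domains [18];
- a Reshetnyak continuity theorem obtained from generalized Young measures [15];
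- an analysis of Anzellotti's pairing at Lebesgue points, based on the first two ingredients.

Later characterizations of this kind by Górny & Mazón [13] and Meyer [16] concern bounded Lipschitz domains and use trace theory. In [13], the key inequality comes from Anzellotti's representation of the pairing by averages over cylinders.

We prove the full theorem of [5] without these tools. They are replaced by a covering argument and a product rule, both proved in Section 4. From BV theory we quote only the coarea formula, which is used to truncate.

## 2 Statement of the results

We keep the hypotheses of [5]. The domain is subject to

$$\mathbb 1_\Omega\in BV_{\rm loc}(\mathbb R^n)\quad\text{and}\quad|D\mathbb 1_\Omega|=\mathscr H^{n-1}\llcorner\partial\Omega,\tag{Per}$$

which implies $\mathscr L^n(\partial\Omega)=0$. For the integrand we require that

$$f^\infty(x,z):=\lim_{\substack{\Omega\ni x'\to x\\ z'\to z,\ t\searrow0}}t\,f(x',z'/t)\quad\text{exists in }\mathbb R\text{ for all }x\in\overline\Omega,\ z\ne0.\tag{Con}$$

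In [5], (Con) also asks for continuity of $f(x,\cdot)$ for a.e. $x$, which is automatic for convex integrands. The class $BV_{u_0}$, generalized minimizers, and the pairing $[\![\sigma\cdot Du]\!]$ are defined in Section 3.2.

**Theorem 2.1** (extremality relations; Beck & Schmidt). *Suppose that (Per), (Lin), and (Con) hold and that $f(x,\cdot)$ is convex for a.e. $x\in\Omega$. Let $u\in BV_{u_0}$ and $\sigma\in L^\infty_{\rm div}$. Then $u$ is a generalized minimizer of (P) and $\sigma$ solves (P\*) if and only if one of the equivalent relations*

$$f(\,\cdot\,,\nabla u)=\sigma\cdot\nabla u-f^*(\,\cdot\,,\sigma),\tag{2.1}$$

$$\sigma\in\partial_zf(\,\cdot\,,\nabla u),\tag{2.2}$$

$$\nabla u\in\partial_{z^*}f^*(\,\cdot\,,\sigma)\tag{2.3}$$

*holds $\mathscr L^n$-a.e. on $\Omega$ and, in addition,*

$$f^\infty\Big(\,\cdot\,,\frac{dD^su}{d|D^su|}\Big)=\frac{d[\![\sigma\cdot Du]\!]^s}{d|D^su|}\qquad|D^su|\text{-a.e. on }\overline\Omega.\tag{2.4}$$

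The main step is to write the pairing as the ordinary product of $Du$ with a suitable representative of $\sigma$.

**Theorem 2.2** (the pairing as a product). *Suppose that (Per) holds, and let $u\in BV_{u_0}$ and $\sigma\in L^\infty_{\rm div}$. There is a bounded Borel function $\widehat\sigma\colon\overline\Omega\to\mathbb R^{Nn}$ with the following properties.*

(a) *$\widehat\sigma=\sigma$ holds $\mathscr L^n$-a.e. on $\Omega$.*

(b) *$[\![\sigma\cdot Du]\!]$ is the finite measure $\widehat\sigma\cdot Du$, and*

$$\int_{\overline\Omega}\widehat\sigma\cdot dDu=\int_\Omega\sigma\cdot\nabla u_0\,dx.$$

(c) *Let $h$ be continuous on $\overline\Omega\times\mathbb R^{Nn}$. If $\sigma(x)\cdot z\le h(x,z)$ for $\mathscr L^n$-a.e. $x\in\Omega$ and all $z$, then $\widehat\sigma(x)\cdot z\le h(x,z)$ for $|Du|$-a.e. $x\in\overline\Omega$ and all $z$.*

In content, this is close to [5, Theorem 7.2, Corollary 7.3]. The simplification lies in the construction. We extend $\sigma$ by zero, mollify it, and divide the weak-∗ limit by the corresponding limit for $\mathbb 1_\Omega$. The quotient inherits (a) and (c) from the averages, and the product rule gives (b).

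Theorem 2.2 yields weak duality on all of $BV_{u_0}$. Consequently, the equality of the Sobolev and BV infima, which is an input to the proof in [5], needs no separate argument.

**Corollary 2.3** (equality of the optimal values). *Under the assumptions of Theorem 2.1 on $\Omega$ and $f$, the extended functional $\overline F_{u_0}$ of Section 3.2 satisfies*

$$\inf_{BV_{u_0}}\overline F_{u_0}=\inf_{W^{1,1}_{u_0}}F=\sup_{L^\infty_{\rm div}}R_{u_0}.$$

The individual devices in our proof are known. Extension of divergence-measure fields by zero is treated in greater generality by Chen, Li & Torres [9]. The product rule goes back to Chen & Frid [8], and a version with weak-∗ limits is due to Comi & Magnani [10]. Its application to the identity $\mathbb 1_\Omega^2=\mathbb 1_\Omega$ follows the approach of Vol'pert [20] and Comi & Payne [11] to Gauss–Green formulas. The soft argument that identifies the limit of the mollified $\mathbb 1_\Omega$ on the boundary as $\frac12$ is from Ambrosio & Figalli [1] and [10]. Comparing relaxed and unrelaxed problems through a common dual is familiar from plasticity [14], and our final discussion of equality follows [5, Section 7]. The contribution here is the direct construction of $\widehat\sigma$ and the resulting proof of Theorem 2.1.

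## 3 Preliminaries

### 3.1 Some notation

Radon measures are only assumed locally finite, and $\nu^s$ denotes the singular part of $\nu$ with respect to $\mathscr L^n$. We fix an even, non-negative $\rho\in C_c^\infty(B_1)$ with integral $1$. We write $\rho_\varepsilon:=\varepsilon^{-n}\rho(\cdot/\varepsilon)$ and, for other functions, $g_\varepsilon:=\rho_\varepsilon*g$. If $\mu$ is a non-negative Radon measure on $\mathbb R^n$, then $L^1(\mu)$ is separable. Hence bounded sequences in $L^\infty(\mu)$ have weak-∗ convergent subsequences.

The coarea formula [2, Theorem 3.40] states that $|Dg|(U)=\int_{\mathbb R}|D\mathbb 1_{\{g>t\}}|(U)\,dt$ for $g\in L^1_{\rm loc}(\mathbb R^n)$ and open $U$, where both sides may be infinite. For $g\in BV(\mathbb R^n)$, apply it to $g$, to the truncation $T_Mg:=\max\{-M,\min\{g,M\}\}$, and to $g-T_Mg$. This gives

$$|DT_Mg|\le|Dg|,\qquad|D(g-T_Mg)|(\mathbb R^n)=\int_{\{|t|>M\}}|D\mathbb 1_{\{g>t\}}|(\mathbb R^n)\,dt\xrightarrow[M\to\infty]{}0.\tag{3.1}$$

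### 3.2 The Dirichlet problem in BV

Assume (Lin) and (Con), and set $f^\infty(x,0):=0$. As a joint limit, $f^\infty$ is continuous where $z\ne0$. By (Lin), $|f^\infty(x,z)|\le L|z|$ for $x\in\Omega$, and by continuity also for $x\in\overline\Omega$. Thus $f^\infty$ is continuous on $\overline\Omega\times\mathbb R^{Nn}$.

The following definitions are those of [5]. Let $\overline w$ be the extension of $w\colon\Omega\to\mathbb R^N$ by the values of $u_0$, and put

$$BV_{u_0}:=\{w\in BV(\Omega,\mathbb R^N):\overline w\in BV(\mathbb R^n,\mathbb R^N)\}.$$

For $w$ in this class, $Dw=(\nabla w)\mathscr L^n+D^sw$ denotes the restriction of $D\overline w$ to $\overline\Omega$. A *generalized minimizer* of (P) is a minimizer in $BV_{u_0}$ of the real-valued functional

$$\overline F_{u_0}[w]:=\int_\Omega f(\,\cdot\,,\nabla w)\,dx+\int_{\overline\Omega}f^\infty\Big(\,\cdot\,,\frac{dD^sw}{d|D^sw|}\Big)\,d|D^sw|.$$

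If $w\in W^{1,1}_{u_0}$, then $\overline w\in W^{1,1}(\mathbb R^n,\mathbb R^N)$, so $w\in BV_{u_0}$ and $\overline F_{u_0}[w]=F[w]$.

For $u\in BV_{u_0}$ and $\sigma\in L^\infty_{\rm div}$, the *pairing* $[\![\sigma\cdot Du]\!]$ is the distribution

$$C_c^\infty(\mathbb R^n)\ni\varphi\longmapsto\int_\Omega\varphi\,\sigma\cdot\nabla u_0\,dx-\int_\Omega\sigma\cdot\big((u-u_0)\otimes\nabla\varphi\big)\,dx.\tag{3.2}$$

That it is a measure under (Per) is part of Theorem 2.2.

### 3.3 Convex duality

For a convex function $h\colon\mathbb R^{Nn}\to\mathbb R$ one has [12, Section I.5]

$$h(z)+h^*(z^*)=z^*\cdot z\iff z^*\in\partial h(z)\iff z\in\partial h^*(z^*).$$

Hence (2.1), (2.2), and (2.3) are equivalent.

We fix a dense sequence $(z_j)$ in $\mathbb R^{Nn}$ with $z_1=0$. Under the assumptions of Theorem 1.1, $f(x,\cdot)$ is continuous for a.e. $x$. Every $\tau\in L^\infty(\Omega,\mathbb R^{Nn})$ therefore satisfies

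$$f^*(\,\cdot\,,\tau)=\sup_j\big[\tau\cdot z_j-f(\,\cdot\,,z_j)\big]\ge-\Psi\qquad\text{a.e. on }\Omega.\tag{3.3}$$

In particular, $f^*(\,\cdot\,,\tau)$ is measurable, and $R_{u_0}[\tau]\in[-\infty,\infty)$ is well defined.

## 4 Extension by zero and a product rule

**Lemma 4.1** (extension by zero). *Suppose that (Per) holds. Let $b\in L^\infty(\mathbb R^n,\mathbb R^n)$ vanish outside $\Omega$ and be divergence-free in $\Omega$. Then its divergence in $\mathbb R^n$ is a Radon measure with $|\operatorname{div}b|\ll|D\mathbb 1_\Omega|$.*

*Proof.* Below, $C$ depends only on $n$. Fix $\varphi\in C_c^\infty(\mathbb R^n)$ and $\delta>0$. The compact set $K:=\partial\Omega\cap\operatorname{spt}\varphi$ has finite $\mathscr H^{n-1}$-measure. By the definition of this measure, $K$ is covered by finitely many open balls $B_{r_j}(x_j)$ with

$$r_j<\delta,\qquad\sum_jr_j^{n-1}\le C\big(\mathscr H^{n-1}(K)+\delta\big).$$

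Choose $\eta_j\in C_c^\infty(B_{2r_j}(x_j))$ with $0\le\eta_j\le1$, $\eta_j=1$ on $B_{r_j}(x_j)$, and $|\nabla\eta_j|\le2/r_j$. Then $\zeta:=\prod_j(1-\eta_j)$ satisfies

$$\int|\nabla\zeta|\,dx\le C\sum_jr_j^{n-1},\qquad\int(1-\zeta)\,dx\le C\delta\sum_jr_j^{n-1}.$$

Since $(\zeta\varphi)|_\Omega\in C_c^\infty(\Omega)$, we have $\int\zeta\,b\cdot\nabla\varphi\,dx=-\int\varphi\,b\cdot\nabla\zeta\,dx$. Letting $\delta\searrow0$ gives

$$\Big|\int b\cdot\nabla\varphi\,dx\Big|\le C\|b\|_\infty\|\varphi\|_\infty\,\mathscr H^{n-1}(\partial\Omega\cap\operatorname{spt}\varphi).$$

By the Riesz representation theorem and (Per), $\operatorname{div}b$ is a Radon measure with $|\operatorname{div}b|(U)\le C\|b\|_\infty|D\mathbb 1_\Omega|(U)$ for all open $U$. Outer regularity extends this to Borel sets. ∎

**Lemma 4.2** (product rule). *Let $g\in L^\infty(\mathbb R^n)$ and $b\in L^\infty(\mathbb R^n,\mathbb R^n)$. Suppose that $Dg$ and $\operatorname{div}b$ are Radon measures, absolutely continuous with respect to a non-negative Radon measure $\mu$. If, along a sequence $\varepsilon\searrow0$, the functions $g_\varepsilon$ and $b_\varepsilon$ converge weakly-∗ in $L^\infty(\mu)$ to $\widetilde g$ and $\widetilde b$, then*

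$$\operatorname{div}(gb)=\widetilde b\cdot Dg+\widetilde g\operatorname{div}b.$$

*Proof.* Let $\varphi\in C_c^\infty(\mathbb R^n)$. Testing $Dg$ with $\varphi b_\varepsilon$ and using that $\rho$ is even, we obtain

$$-\int g\,b_\varepsilon\cdot\nabla\varphi\,dx=\int\varphi\,b_\varepsilon\cdot dDg+\int(\varphi g)_\varepsilon\,d(\operatorname{div}b).$$

The difference $(\varphi g)_\varepsilon-\varphi g_\varepsilon$ is bounded by $\varepsilon\|\nabla\varphi\|_\infty\|g\|_\infty$ and supported in a fixed compact set. So we may replace $(\varphi g)_\varepsilon$ by $\varphi g_\varepsilon$, with an error tending to zero. The measures $\varphi Dg$ and $\varphi\operatorname{div}b$ have densities in $L^1(\mu)$, and $b_\varepsilon\to b$ in $L^1_{\rm loc}(\mathbb R^n)$. Passing to the limit proves the claim. ∎

## 5 The duality formula

*Proof of Theorem 1.1.* Let $m:=\inf_{W^{1,1}_{u_0}}F<\infty$. For $w\in W^{1,1}_{u_0}$ and $\tau\in L^\infty_{\rm div}$ we have $\int_\Omega\tau\cdot\nabla w\,dx=\int_\Omega\tau\cdot\nabla u_0\,dx$, so the definition of $f^*$ gives $R_{u_0}[\tau]\le F[w]$. It remains to find $\tau\in L^\infty_{\rm div}$ with $R_{u_0}[\tau]\ge m$ when $m$ is finite.

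On $X:=L^1(\Omega,\mathbb R^{Nn})$, the functional $I[\Phi]:=\int_\Omega f(\,\cdot\,,\Phi)\,dx$ is convex and bounded on bounded sets, hence continuous. The open convex set $A:=\{(\Phi,t)\in X\times\mathbb R:t>I[\Phi]\}$ is disjoint from the affine space $S:=\{(\nabla w,m):w\in W^{1,1}_{u_0}\}$. By the Hahn–Banach theorem, some closed hyperplane contains $S$ and misses $A$.

Every vertical line meets $A$, so this hyperplane is the graph of a function

$$\Phi\longmapsto m+\int_\Omega\tau\cdot(\Phi-\nabla u_0)\,dx\qquad\text{with }\tau\in L^\infty(\Omega,\mathbb R^{Nn}).$$

Since the graph contains $S$, we have $\tau\in L^\infty_{\rm div}$. Since it misses $A$, we have

$$\int_\Omega\big[\tau\cdot\Phi-f(\,\cdot\,,\Phi)\big]\,dx\le\int_\Omega\tau\cdot\nabla u_0\,dx-m\qquad\text{for all }\Phi\in X.\tag{5.1}$$

For $x\in\Omega\cap B_k$, let $\Phi_k(x)$ be the first of $z_1,\dots,z_k$ that maximizes $\tau(x)\cdot z_j-f(x,z_j)$ over $j\le k$. Put $\Phi_k:=0$ elsewhere, so that $\Phi_k\in X$. The functions $\tau\cdot\Phi_k-f(\,\cdot\,,\Phi_k)$ are at least $-\Psi$, and by (3.3) they increase a.e. to $f^*(\,\cdot\,,\tau)$. Monotone convergence in (5.1) yields $R_{u_0}[\tau]\ge m$. ∎

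## 6 The pairing and the extremality relations

*Proof of Theorem 2.2.* Extend $\sigma$ by zero to $\mathbb R^n$, and set

$$\chi:=\mathbb 1_\Omega,\qquad v:=\overline u-u_0\in BV(\mathbb R^n,\mathbb R^N),\qquad\mu:=\mathscr L^n+|D\chi|+|Dv|.$$

Since $v$ vanishes outside $\Omega$ and $\mathscr L^n(\partial\Omega)=0$, we have

$$Du=(\chi\nabla u_0)\mathscr L^n+Dv.\tag{6.1}$$

*Step 1. Construction of $\widehat\sigma$ and proof of (a).* Along some sequence $\varepsilon\searrow0$, the functions $\chi_\varepsilon$ and $\sigma_\varepsilon$ converge weakly-∗ in $L^\infty(\mu)$ to limits $\widetilde\chi$ and $\widetilde\sigma$. The inequalities $\sigma_\varepsilon\cdot z_j\le\|\sigma\|_\infty|z_j|\chi_\varepsilon$ pass to the limit. We can therefore choose Borel representatives with $|\widetilde\sigma|\le\|\sigma\|_\infty\widetilde\chi$ and $\widetilde\chi\ge0$ everywhere. Define

$$Z:=\{\widetilde\chi=0\},\qquad\widehat\sigma:=\widetilde\sigma/\widetilde\chi\ \text{ off }Z,\qquad\widehat\sigma:=0\ \text{ on }Z.$$

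Then $\widehat\sigma$ is bounded and $\widetilde\sigma=\widetilde\chi\,\widehat\sigma$. Mollifications converge in $L^1_{\rm loc}(\mathbb R^n)$, and $\mathscr L^n\le\mu$. Hence $\widetilde\chi=\chi$ and $\widetilde\sigma=\sigma$ hold $\mathscr L^n$-a.e. This proves (a) and shows $\mathscr L^n(Z\cap\Omega)=0$.

*Step 2. Proof of (b).* Fix $i\in\{1,\dots,N\}$, and let $b,\widetilde b,\widehat b$ be the $i$-th rows of $\sigma,\widetilde\sigma,\widehat\sigma$. Consider a bounded $g\in BV_{\rm loc}(\mathbb R^n)$ that vanishes outside $\Omega$ and satisfies $|Dg|\ll\mu$. Along a further subsequence, $g_\varepsilon$ has a weak-∗ limit $\widetilde g$ in $L^\infty(\mu)$. Passing to this subsequence does not change $\widetilde\chi$ or $\widetilde\sigma$.

Apply Lemma 4.2 to $g$ and the fields $\chi e_1,\dots,\chi e_n$. As $g\chi=g$, we get

$$(1-\widetilde\chi)\,Dg=\widetilde g\,D\chi.\tag{6.2}$$

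The choice $g=\chi$ shows that

$$\widetilde\chi=\tfrac12\qquad|D\chi|\text{-a.e.}\tag{6.3}$$

By Lemma 4.1 we have $|\operatorname{div}b|\ll|D\chi|$, so Lemma 4.2 also applies to $\chi$ and $b$. As $\chi b=b$, it gives $(1-\widetilde\chi)\operatorname{div}b=\widetilde\chi\,\widehat b\cdot D\chi$. Both $\operatorname{div}b$ and $D\chi$ are concentrated on $\{\widetilde\chi=\frac12\}$ by (6.3). Therefore

$$\operatorname{div}b=\widehat b\cdot D\chi.\tag{6.4}$$

Finally, apply Lemma 4.2 to $g$ and $b$. Using first (6.4) and then (6.2), we find

$$\operatorname{div}(gb)=\widetilde\chi\,\widehat b\cdot Dg+\widetilde g\,\widehat b\cdot D\chi=\widetilde\chi\,\widehat b\cdot Dg+(1-\widetilde\chi)\,\widehat b\cdot Dg=\widehat b\cdot Dg.\tag{6.5}$$

Moreover, $|D\chi|(Z)=0$ by (6.3), so restricting (6.2) to $Z$ gives $|Dg|(Z)=0$.

By (3.1), these conclusions apply to $g=T_Mv_i$. As $M\to\infty$, we have $T_Mv_i\to v_i$ in $L^1$ and $DT_Mv_i\to Dv_i$ in total variation norm, while $\widehat b$ and $Z$ do not depend on $M$. Hence $|Dv|(Z)=0$, and summing the limits of (6.5) over $i$ gives

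$$\int\varphi\,\widehat\sigma\cdot dDv=-\int_\Omega\sigma\cdot(v\otimes\nabla\varphi)\,dx\qquad\text{for all }\varphi\in C_c^\infty(\mathbb R^n).\tag{6.6}$$

In view of (a), (6.1), and (3.2), this says that $[\![\sigma\cdot Du]\!]=\widehat\sigma\cdot Du$.

Now use (6.6) with $\varphi(\cdot/r)$, where $\varphi=1$ on $B_1$. The right-hand side is $O(1/r)$ because $v\in L^1$. Letting $r\to\infty$ gives $\int\widehat\sigma\cdot dDv=0$. Together with (6.1) and (a), this completes the proof of (b).

*Step 3. Proof of (c).* For fixed $j$ and all $x\in\overline\Omega$, the hypothesis on $\sigma$ gives

$$\sigma_\varepsilon(x)\cdot z_j-\chi_\varepsilon(x)h(x,z_j)\le\int_\Omega\rho_\varepsilon(x-y)\big[h(y,z_j)-h(x,z_j)\big]\,dy.$$

The right-hand side tends to zero uniformly on bounded subsets of $\overline\Omega$. Integrate with respect to $\mu$ over an arbitrary bounded Borel subset of $\overline\Omega$ and pass to the limit. It follows that

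$$\widetilde\chi\,\widehat\sigma\cdot z_j\le\widetilde\chi\,h(\,\cdot\,,z_j)\qquad\mu\text{-a.e. on }\overline\Omega.$$

By (6.1) and Steps 1 and 2, we have $|Du|\ll\mu$ and $|Du|(Z)=0$. We may thus divide by $\widetilde\chi$ at $|Du|$-a.e. point. Since $(z_j)$ is dense and $h$ is continuous, (c) follows. ∎

*Proof of Theorem 2.1 and Corollary 2.3.* Take any $u\in BV_{u_0}$ and $\sigma\in L^\infty_{\rm div}$. Let $\widehat\sigma$ be given by Theorem 2.2, and write $\xi:=dD^su/d|D^su|$. By (a) and (b),

$$[\![\sigma\cdot Du]\!]=(\sigma\cdot\nabla u)\,\mathscr L^n+(\widehat\sigma\cdot\xi)\,|D^su|.$$

Thus the right-hand side of (2.4) is $\widehat\sigma\cdot\xi$. The integral identity in (b) gives

$$\begin{aligned}\overline F_{u_0}[u]-R_{u_0}[\sigma]={}&\int_\Omega\big[f(\,\cdot\,,\nabla u)+f^*(\,\cdot\,,\sigma)-\sigma\cdot\nabla u\big]\,dx\\&+\int_{\overline\Omega}\big[f^\infty(\,\cdot\,,\xi)-\widehat\sigma\cdot\xi\big]\,d|D^su|.\end{aligned}\tag{6.7}$$

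We claim that

$$\overline F_{u_0}[u]\ge R_{u_0}[\sigma],\quad\text{with equality if and only if (2.1) and (2.4) hold.}\tag{6.8}$$

If $f^*(\,\cdot\,,\sigma)=\infty$ on a set of positive Lebesgue measure, then $R_{u_0}[\sigma]=-\infty$ and (2.1) fails, so (6.8) is true.

Otherwise, let $t\searrow0$ in

$$\sigma(x)\cdot z\le t\,f(x,z/t)+t\,f^*(x,\sigma(x)).$$

This gives $\sigma(x)\cdot z\le f^\infty(x,z)$ for a.e. $x\in\Omega$ and all $z$. By (c) with $h=f^\infty$, the second integrand in (6.7) is non-negative $|D^su|$-a.e. The first is non-negative by the definition of $f^*$. They vanish almost everywhere exactly when (2.4) and (2.1), respectively, hold. This proves (6.8).

Combining (6.8), the inclusion $W^{1,1}_{u_0}\subset BV_{u_0}$, and Theorem 1.1, we obtain

$$\sup_{L^\infty_{\rm div}}R_{u_0}\le\inf_{BV_{u_0}}\overline F_{u_0}\le\inf_{W^{1,1}_{u_0}}F=\sup_{L^\infty_{\rm div}}R_{u_0}.$$

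This is Corollary 2.3. It shows that $u$ and $\sigma$ are both optimal if and only if $\overline F_{u_0}[u]=R_{u_0}[\sigma]$. By (6.8), this is equivalent to (2.1) and (2.4). By Section 3.3, (2.1) may be replaced with (2.2) or (2.3). ∎
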